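\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\Err}{\mathrm{Err}}

\begin{document}
\title{Learning 1-Step Causal Influences from One Trajectory\\ in Presence of Arbitrarily Many Latent Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the latent processes of a dynamical system carry no exogenous noise, the 1-step influences among the observed processes are identifiable whatever the number $m$ of latent processes. We ask whether the number of samples can also be independent of $m$. For linear systems with bounded gain and bounded inverse gain, driven by unobserved noise, the answer depends on the initial state. From rest, one trajectory of length $\eps^{-4-o(1)}$ gives accuracy $\eps$, even if the latent memory is longer than the trajectory. At fixed accuracy, the optimal length is $\Theta(1+\En)$, where $\En$ is the energy of the initial transient. In steady state it is $\Theta(m)$. The estimator repeats a spectral factorization on shrinking circles inside the unit disk.
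\end{abstract}

\section{Introduction}

In economics, neuroscience and network control, one often needs to know whether a time series acts on another directly or only through unmeasured parts of a system. Granger's criterion \cite{Granger} decides this by prediction, but presupposes that all relevant processes are observed. Salehkaleybar, Etesami and Kiyavash \cite{SEK} removed this requirement for 1-step influences when the latent processes are noise-free and start from a fixed state. The latent state is then a function of the observed past, so conditioning on the entire past accounts for it. No bound on the number $m$ of latent processes is needed.

That result concerns the law of the process, and one trajectory contains only one sample of its entire past. To see the difficulty, consider
\begin{equation}\label{delay}
X_1(t)=\beta X_2(t-d-1)+\omega_1(t),\qquad X_2(t)=\beta X_2(t-d)+\omega_2(t),
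\end{equation}
where a chain of $d$ latent processes produces the delays. There is no 1-step influence from $X_2$ to $X_1$. However, $X_1(t)$ and $X_2(t-1)$ have the common cause $X_2(t-d-1)$, and a regression that does not reach this far back reports a false edge. For a single delay, one can either include it in the regression or discard the data after time $d$. A general latent network has delays at all time scales simultaneously. It is therefore unclear whether any fixed trajectory length works for all latent networks.

The guarantees we know of do not settle this. The regression in \cite{SEK} assumes an acyclic latent part and a lag that covers its depth. Its coefficients are used in \cite{SEKZ} to reconstruct the latent graph. Nozari, Zhao and Cort\'es \cite{NZC} allow latent cycles, and bound the asymptotic bias through the spectral radius of the latent part. Noisy latent processes are treated under structural or genericity conditions in \cite{Jalali,Geiger}. The theory of infinite-order autoregression \cite{LR} assumes a negligible tail of coefficients, and the finite-sample bounds of Tsiamis and Pappas \cite{TP} contain a similar truncation term. Closest to our setting, Y\"uksel, Even and Flammarion \cite{YEF} study autoregressions of order $p$ started from rest, under a gain bound. Their bounds for a trajectory of length $T$, including the one stated for regression on fewer than $p$ lags, have $T-p$ in the denominator. They thus require a trajectory longer than the memory. The problem with an observed input \cite{OO,Lee} is different, since correlating the output with the input isolates each lag.

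In this paper, we give an estimator whose guarantee involves neither $m$, nor the latent memory, nor a stability margin. From rest its error is at most $T^{-1/4+o(1)}$, uniformly over latent networks (Theorem~\ref{thm:rate}). More generally, at fixed accuracy, the required number of samples is determined by the energy $\En$ that the initial state releases into the observations. It is $\Theta(1+\En)$, and in steady state it is $\Theta(m)$ (Corollary~\ref{cor}). These orders are sharp. We do not determine the best exponent of $1/\eps$ from rest, which lies between 2 and 4.

The estimator combines prewhitening \cite{BT} with exponential weighting \cite{Schafer}. Its iteration is a relative of Wilson's Newton method for spectral factorization \cite{Wilson}, with each step taken on a smaller circle. The analysis uses the matrix Kantorovich inequality \cite{MO} and auxiliary iterates in the style of leave-one-out arguments \cite{Ma}.

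Section~\ref{sec:def} describes the model, and Section~\ref{sec:main} presents the estimator and its guarantees. Section~\ref{sec:delay} uses the network \eqref{delay} to prove lower bounds and to show how regression fails. Section~\ref{sec:end} concludes.

\section{Problem Definition}\label{sec:def}

We first fix notation, and then describe the model and the learning problem.

\subsection{Notations}
We write $M^*$ for the conjugate transpose, $M^{-*}$ for $(M^{-1})^*$, and $\preceq$ for the semidefinite order. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$.

For a function $f$ on a circle centered at $0$, $\|f\|_p$ is the $L^p$ norm of $\|f\|_F$ under the uniform probability measure. Its Poisson integral at an interior point $z$ is $\avg{f}_z$. This is an average against a probability density, and it reproduces bounded holomorphic functions and their adjoints. The mean of $\avg{f}_z$ over a concentric circle is $\avg{f}_0$, the uniform average of $f$.

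The letter $C$ denotes constants that depend only on the parameters $n,\Gamma,\sigma$ below. Its value may change between occurrences.

\subsection{System model}
We use the linear model of \cite{SEK}, with $n$ observed and $m$ latent processes:
\begin{equation}\label{model}
\begin{bmatrix}X(t)\\ Z(t)\end{bmatrix}
=A\begin{bmatrix}X(t-1)\\ Z(t-1)\end{bmatrix}+\begin{bmatrix}\omega(t)\\0\end{bmatrix},
\qquad A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix}.
\end{equation}
Here $\omega(t)=D\xi(t)$ with $D$ invertible. The coordinates $\xi_i(t)$ are independent, have mean zero and variance one, and satisfy $\E\exp(\xi_i(t)^2/\sigma^2)\le2$. We observe $X(0),\dots,X(T)$. The quantities $m,A,D,Z(0)$ and the noise distribution are unknown.

Let $B_1=A_{11}$ and $B_k=A_{12}A_{22}^{k-2}A_{21}$ for $k\ge2$. Let $H_k$ be the upper left block of $A^k$, multiplied on the right by $D$. By the Schur complement formula,
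\begin{equation}\label{transfer}
H(z):=\sum_{k\ge0}H_kz^k\quad\text{satisfies}\quad H(0)H(z)^{-1}=I-\sum_{k\ge1}B_kz^k .
\end{equation}
Throughout, we assume that the series for $H$ converges in the unit disk and that
\begin{equation}\label{gain}
\|H(z)\|\le\Gamma,\qquad \|H(z)^{-1}\|\le\Gamma\qquad(|z|<1).
\end{equation}
If $A$ and $A_{22}$ are stable, the maximum principle shows that \eqref{gain} just says that the stationary spectral density $HH^*$ lies between $\Gamma^{-2}I$ and $\Gamma^2I$. The condition allows arbitrarily long latent paths, and eigenvalues arbitrarily close to the unit circle.

Write $b(t)$ for the first $n$ coordinates of $A^t[X(0);Z(0)]$. Then
\begin{equation}\label{conv}
X(t)=b(t)+\sum_{s=1}^tH_{t-s}\xi(s).
\end{equation}

\begin{definition}
The transient energy is $\|b\|^2=\sum_{t\ge1}\|b(t)\|^2$. The system starts from rest if its initial state is zero. It is in steady state if $A$ is stable and \eqref{model} has been running since $t=-\infty$.
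\end{definition}

From rest, $b=0$. In steady state, $b(t)=\sum_{s\le0}H_{t-s}\xi(s)$. The map from past noise to $b$ has norm at most $\Gamma$. It factors through the initial state, so its rank is at most $n+m$. Its squared Hilbert--Schmidt norm is therefore
\begin{equation}\label{hankel}
\E\|b\|^2=\sum_{k\ge1}k\|H_k\|_F^2\le\Gamma^2(n+m).
\end{equation}

\subsection{Causal Structural Graph}
The 1-step graph of \cite{SEK} has an arrow from $X_j$ to $X_i$ exactly when $A_{11}(i,j)\ne0$. If the nonzero entries exceed $2\eps$ in modulus, thresholding any estimate with error at most $\eps$ recovers this graph. We therefore study the following quantity.

\begin{definition}
Fix $n,\Gamma,\sigma$. Let $T^\star(\eps,\En)$ be the least $T$ for which some estimator satisfies $\Pr(\|\hat A_{11}-A_{11}\|>\eps)\le1/4$ for every $m$, every system as above, and every fixed initial state with $\|b\|^2\le\En$.
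\end{definition}

\section{Main Result}\label{sec:main}

From rest, \eqref{conv} is an exact product of power series. The data therefore give a nearly unbiased, but noisy, estimate of
\[
P(z):=H(z)H(z)^*
\]
at points inside the disk. Averaging over nearby points reduces the noise, but creates a bias because $P$ may be rough. We will see that after prewhitening by a preliminary estimate, this bias is quadratic in the error of that estimate. Each average takes us to a smaller circle, where the step can be repeated.

\subsection{The Estimator}
The parameters are a level $\Lambda\ge1$ and lengths $L_0,\dots,L_J\ge2$ with $L_{j+1}\le L_j/2$. Let $\gamma_j$ be the circle of radius $r_j=(1-1/L_j)^{1/2}$. On $\gamma_j$ define
\[
Y_j(\zeta)=L_j^{-1/2}\sum_{t=1}^TX(t)\zeta^{t-1},\qquad \hat S_j=\hat Y_j\hat Y_j^*,
\]
where $\hat Y_j(\zeta)$ is the projection of $Y_j(\zeta)$ onto the ball of radius $\Lambda$.

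Let $\K$ be the convex set of Hermitian matrices with eigenvalues in $[\Gamma^{-2}/2,\,2\Gamma^6]$. Let $\Pi$ be the Frobenius projection onto $\K$. Both projections are 1-Lipschitz.

We use the Wiener--Masani theorem \cite{WM} in the following form. Every measurable $R:\gamma_j\to\K$ equals $FF^*$ almost everywhere, where $F$ and $F^{-1}$ are bounded and holomorphic inside $\gamma_j$. This \emph{factor} $F$ is unique up to a constant unitary matrix on the right. By the maximum principle, $\|F\|,\|F^{-1}\|\le C$.

For a bounded Hermitian function $S$ on $\gamma_j$, put
\[
\Phi_j(R,S)(z)=F(z)\,\avg{F^{-1}SF^{-*}}_z\,F(z)^*,\qquad z\in\gamma_{j+1}.
\]
This is linear in $S$ and does not depend on the choice of factor. The estimator computes
\begin{equation}\label{alg}
\hat R_0=I,\qquad \hat R_{j+1}=\Pi\,\Phi_j(\hat R_j,\hat S_j)\quad(0\le j<J).
\end{equation}
It then takes the factor $\hat F$ of $\hat R_J$, expands $\hat F(0)\hat F(z)^{-1}=I-\sum_k\hat B_kz^k$, and returns $\hat A_{11}=\hat B_1$. We will bound the larger error
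\[
\Err=\Big(\sum_{1\le k\le L_J}\|\hat B_k-B_k\|_F^2\Big)^{1/2}\ \ge\ \|\hat A_{11}-A_{11}\|.
\]

\subsection{Analysis of One Step}
Put $\varphi(x)=\min(x,x^2)/4$.

\begin{lemma}\label{lem:mean}
Let $G$ and $G^{-1}$ be bounded and holomorphic inside a circle. Let $W=GG^*$, and let $z$ be an interior point.

(a) If $cI\preceq W\preceq c(1+x)I$ on the circle, with $c>0$, then $W(z)\preceq\avg{W}_z\preceq(1+\varphi(x))W(z)$.

(b) $\avg{\|G-G(z)\|_F^2}_z\le\sup\|W^{-1}\|\cdot\avg{\|W-I\|_F^2}_z$.
\end{lemma}
\begin{proof}
Since $\avg{G}_z=G(z)$,
\begin{equation}\label{var}
\avg{W}_z-W(z)=\avg{(G-G(z))(G-G(z))^*}_z\succeq0.
\end{equation}
The same argument for $G^{-*}$ gives $\avg{W^{-1}}_z\succeq W(z)^{-1}$.

For (a) we follow the usual proof of the Kantorovich inequality. Scale so that $c=1$, and let $\kappa=1+x$. On the circle, $W+\kappa W^{-1}\preceq(1+\kappa)I$. Hence
\[
\avg{W}_z\preceq(1+\kappa)I-\kappa W(z)^{-1}\preceq\frac{(1+\kappa)^2}{4\kappa}W(z).
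\]
The last step is the arithmetic--geometric mean inequality for each eigenvalue of $W(z)$. The constant equals $1+x^2/(4+4x)\le1+\varphi(x)$.

For (b), note that $W(z)\succeq2I-W(z)^{-1}\succeq2I-\avg{W^{-1}}_z$. So the left side of \eqref{var} is at most $\avg{W+W^{-1}-2I}_z=\avg{(W-I)W^{-1}(W-I)}_z$. Take traces.
\end{proof}

Call $R$ \emph{$x$-accurate} if $cP\preceq R\preceq c(1+x)P$ on its circle, for some constant $c$ with $c\le1\le c(1+x)$. This implies $\|R-P\|_\infty\le Cx$. The constant function $I$ is $\Gamma^4$-accurate.

\begin{lemma}\label{lem:step}
Let $R,R':\gamma_j\to\K$ and $p\in\{2,\infty\}$.

(a) If $R$ is $x$-accurate, then $P\preceq\Phi_j(R,P)\preceq(1+\varphi(x))P$.

(b) $\|\Phi_j(R,S)\|_p\le C\|S\|_p$ and $\|\Phi_j(R,S)-\Phi_j(R',S)\|_p\le C\|S\|_\infty\|R-R'\|_p$.

(c) $\Err\le C\|\hat R_J-P\|_2$.
\end{lemma}
\begin{proof}
For (a), apply Lemma~\ref{lem:mean}(a) to $G=F^{-1}H$, and multiply by $F(z)$ on the left and $F(z)^*$ on the right.

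For (b), let $\tilde F$ be the factor of $R'$. Put $K(\zeta)=F(z)F(\zeta)^{-1}$, and define $\tilde K$ likewise. For $G=\tilde F^{-1}F$ we have
\[
K-\tilde K=\tilde F(z)\,(G(z)-G)\,F^{-1},\qquad GG^*-I=\tilde F^{-1}(R-R')\tilde F^{-*}.
\]
By Lemma~\ref{lem:mean}(b), at every $z$ inside $\gamma_j$,
\begin{equation}\label{kernel}
\avg{\|K-\tilde K\|_F^2}_z\le C\avg{\|R-R'\|_F^2}_z .
\end{equation}
Now $\Phi_j(R,S)(z)=\avg{KSK^*}_z$ and $\|K\|,\|\tilde K\|\le C$. By Cauchy--Schwarz, the squared Frobenius norms of the two functions in (b) at $z$ are at most $C\avg{\|S\|_F^2}_z$ and $C\|S\|_\infty^2\avg{\|R-R'\|_F^2}_z$, respectively. Take the supremum or the mean over $z\in\gamma_{j+1}$.

For (c), apply \eqref{kernel} on $\gamma_J$ at $z=0$ to $\hat R_J$ and to $P$, whose factor is $H$. By \eqref{transfer} and Parseval's identity, the left side is $\sum_kr_J^{2k}\|\hat B_k-B_k\|_F^2$. Finally, $r_J^{2k}\ge1/4$ for $k\le L_J$.
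\end{proof}

We now turn to the noise. For integers $0\le M\le N\le T$, define on $\gamma_j$
\[
U_j^{(M,N]}(\zeta)=L_j^{-1/2}\sum_{M<t\le N}\xi(t)\zeta^{t-1},\qquad
S_j^{(M,N]}=\big(HU_j^{(M,N]}\big)\big(HU_j^{(M,N]}\big)^* .
\]
We omit the superscript when it is $(0,T]$, and write $\|\xi\|^2=\sum_{t=1}^T\|\xi(t)\|^2$.

By \eqref{conv}, the Taylor coefficients of $L_j^{1/2}(Y_j-HU_j)$ of degree below $T$ are $b(1),\dots,b(T)$. By \eqref{gain}, the remaining coefficients have $\ell^2$ norm at most $\Gamma\|\xi\|$. Thus
\begin{equation}\label{data}
\|Y_j-HU_j\|_2\le L_j^{-1/2}\big(\|b\|+\Gamma e^{-T/(2L_j)}\|\xi\|\big).
\end{equation}

\begin{lemma}\label{lem:noise}
Fix a deterministic $R:\gamma_j\to\K$, a point $z\in\gamma_{j+1}$, and $1\le M\le N\le T$. For $u\ge1$, with probability at least $1-Ce^{-u}$,
\[
\Big\|\Phi_j\big(R,\ S_j^{(0,N]}-S_j^{(M,N]}-(1-r_j^{2M})P\big)(z)\Big\|_F\le Cu\,\frac{\sqrt{\min(M,L_j)\,L_{j+1}}}{L_j}.
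\]
\end{lemma}
\begin{proof}
Since $\E S_j^{(M,N]}=(r_j^{2M}-r_j^{2N})P$, the matrix has mean zero. Each entry is the centered version of a quadratic form
\[
\sum_{s,t\le N,\ \min(s,t)\le M}\xi(s)^\top Q_{st}\,\xi(t),\qquad Q_{st}=L_j^{-1}r_j^{s+t-2}\,\hat w(s-t).
\]
For the entry $(i,i')$, $\hat w$ denotes the Fourier coefficients of $w=p_z\,H^*K^*e_{i'}e_i^\top KH$, where $p_z$ is the Poisson density and $K$ is as in the previous proof. This density has mean one, and
\[
p_z\le\frac{r_j+r_{j+1}}{r_j-r_{j+1}}\le\frac4{r_j^2-r_{j+1}^2}\le8L_{j+1}.
\]
So $\|w\|_2^2\le CL_{j+1}$. Parseval's identity gives
\[
\sum_{s,t}\|Q_{st}\|_F^2\le2L_j^{-2}\|w\|_2^2\sum_{s=1}^Mr_j^{2s-2}\le CL_j^{-2}L_{j+1}\min(M,L_j).
\]
For a real matrix $Q$ and $u\ge1$, the Hanson--Wright inequality \cite{RV} gives $\Pr(|\xi^\top Q\xi-\E\,\xi^\top Q\xi|>Cu\|Q\|_F)\le2e^{-u}$. Apply it to the real and imaginary parts of each entry.
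\end{proof}

Given $\eps\in(0,1/4]$, we use from now on
\begin{equation}\label{J}
j_0=\lceil\log_3(4\Gamma^4)\rceil,\qquad J=j_0+\lceil\log_2\log_2(1/\eps)\rceil,\qquad \eps_j=\eps^{2^{j-J}}.
\end{equation}
Thus $\eps_{j+1}=\eps_j^2$ and $\eps_J=\eps$.

\begin{lemma}\label{lem:iter}
Let $R_0=I$ and $R_{j+1}=\Pi\big(\Phi_j(R_j,P)+\Delta_j\big)$, where $\Delta_j$ is Hermitian and $\|\Delta_j\|_\infty\le\eps_{j+1}/(18\Gamma^2)$. Then $\|R_J-P\|_\infty\le C\eps$.
\end{lemma}
\begin{proof}
Put $x_0=\Gamma^4$ and $x_{j+1}=\min(x_j,x_j^2)/3+\eps_{j+1}/6$. Then $x_j\le3^{-j}\Gamma^4+1/4$, so $x_{j_0}\le1/2\le\eps_{j_0}$. Also, $x_j\le\eps_j$ implies $x_{j+1}\le\eps_{j+1}$. Hence $x_J\le\eps$.

It remains to show by induction that $R_j$ is $x_j$-accurate. Let $\eta=\eps_{j+1}/18$. Since $P\succeq\Gamma^{-2}I$, Lemma~\ref{lem:step}(a) gives
\[
(1-\eta)P\preceq\Phi_j(R_j,P)+\Delta_j\preceq(1+\varphi(x_j)+\eta)P.
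\]
Both scalar factors lie in $[1/2,2\Gamma^4]$, so $\Pi$ has no effect. Their ratio is at most $1+\frac43\varphi(x_j)+3\eta=1+x_{j+1}$.
\end{proof}

\subsection{Fixed Accuracy}

\begin{theorem}\label{thm:fixed}
For each $\eps\in(0,1/4]$ there is a constant $C_\eps$, depending only on $\eps,n,\Gamma,\sigma$, with the following property. Suppose that the initial state, fixed or random, satisfies $\E\|b\|^2\le\En$, and that $T\ge C_\eps(1+\En)$. Then the estimator \eqref{alg}, with parameters depending only on $T,\eps,n,\Gamma,\sigma$, satisfies $\E\,\Err\le C\eps$.
\end{theorem}
\begin{proof}
Take $L_j=T\Lambda^{-2}e^{-j\Lambda^2}$ and $C_\eps=2\Lambda^2e^{J\Lambda^2}$, with $\Lambda$ chosen at the end. Then $L_J\ge2(1+\En)$. Define the noise-free iterates $\bar R_0=I$ and $\bar R_{j+1}=\Pi\Phi_j(\bar R_j,P)$. Lemma~\ref{lem:iter} gives $\|\bar R_J-P\|_2\le C\eps$.

Put $y_j=\E\|\hat R_j-\bar R_j\|_2$. For $j<J$, Lemma~\ref{lem:step}(b) gives
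\[
y_{j+1}\le C\Lambda^2y_j+C\,\E\|\hat S_j-S_j\|_2+\E\|\Phi_j(\bar R_j,S_j-P)\|_2 .
\]
Since $\bar R_j$ is deterministic, Lemma~\ref{lem:noise} applies with $M=N=T$. Integrating its tail bound shows that the last term is at most $C\sqrt{L_{j+1}/L_j}+Cr_j^{2T}\le Ce^{-\Lambda^2/2}$.

For the middle term, compare both $\hat Y_j$ and $HU_j$ with the projection of $HU_j$ onto the ball of radius $\Lambda$. Pointwise,
\begin{equation}\label{clip}
\|\hat S_j-S_j\|_F\le2\Lambda\|Y_j-HU_j\|+\|HU_j\|^2\,\mathbf 1\{\|HU_j\|>\Lambda\}.
\end{equation}
We have $\En/L_j\le e^{-\Lambda^2}$ and $T/L_j\ge\Lambda^2$. By \eqref{data}, the first term has expected $L^2$ norm at most $C\Lambda^2e^{-\Lambda^2/2}$. At each point, $U_j$ has sub-Gaussian norm at most $C$. So the second term has expected $L^2$ norm at most $Ce^{-\Lambda^2/C}$.

Therefore $y_{j+1}\le C\Lambda^2(y_j+e^{-\Lambda^2/C})$. Since $y_0=0$, we get $y_J\le J(C\Lambda^2)^Je^{-\Lambda^2/C}$. Choose $\Lambda$ so that this is at most $\eps$, and apply Lemma~\ref{lem:step}(c).
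\end{proof}

\subsection{A Polynomial Rate}
The preceding proof makes the noise negligible at every step, which is wasteful. By Lemma~\ref{lem:iter}, the $j$-th iterate tolerates noise of order $\eps_j$. By Lemma~\ref{lem:noise}, this calls for $L_j/L_{j-1}\approx\eps_j^2$, and the product of these ratios is at least $\eps^{2+1+1/2+\cdots}=\eps^4$. The obstacle is that Lemma~\ref{lem:noise} requires an $R$ independent of the noise, whereas all steps use the same trajectory. We overcome it by showing that each iterate depends only weakly on the early noise that dominates the next step.

\begin{theorem}\label{thm:rate}
There is a constant $C_0=C_0(n,\Gamma,\sigma)$ with the following property. Let $\eps\in(0,1/4]$, and let $J$ be as in \eqref{J}. Suppose that $\|b\|^2\le\En$, $T\ge3$, and
\begin{equation}\label{length}
T\ge(1+\En)\,\eps^{-4}\,(C_0\log T)^{4J+1}.
\end{equation}
Then the estimator \eqref{alg}, with parameters depending only on $T,\eps,n,\Gamma,\sigma$, satisfies $\Err\le C\eps$ with probability at least $1-1/T$. In particular, $T^\star(\eps,\En)\le\eps^{-4-o(1)}$ as $\eps\to0$, for each fixed $\En$.
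\end{theorem}
\begin{proof}
Put $\ell=\log T$, $\theta=(C_0\ell)^{-2}$ and $\delta_j=\theta\eps_j$. Choose
\[
L_0=\frac{T}{40\ell},\qquad L_j=\delta_j^2L_{j-1},\qquad \Lambda=C_1\ell .
\]
The constant $C_1$ is fixed in Step 1. Neither $C_1$ nor the constants $C$ depend on $C_0$. By \eqref{length}, $T\ge C_0$ and $J\le T$, so we may assume that $T$ is large. For $C_0\ge80$ we also have $L_J\ge L_0\theta^{2J}\eps^4\ge2(1+\En)$.

For $j\le k$, let $\rho_{jk}=\sqrt{L_k/L_j}$. Let $M_j=\lceil20\ell L_j\rceil$, so that $M_j\le\min(T,21\ell L_j)$. We will use
\[
\delta_j^2=\theta\delta_{j+1},\qquad r_j^{M_j}\le T^{-10},\qquad \delta_{j+1}\rho_{jk}\ge1/T,\qquad
\rho_{jk}=\delta_{j+1}\rho_{j+1,k}\ \ (k>j).
\]
Write $S_j^k=S_j^{(M_k,T]}$. Define auxiliary iterates, all started at $I$, by
\[
R_{j+1}=\Pi\Phi_j(R_j,S_j),\qquad R_{j+1}^k=\Pi\Phi_j(R_j^k,S_j^k)\quad(j<k<J).
\]
The superscript $k$ is an index. It indicates that the noise up to time $M_k$ has been deleted. In particular, $R_j^j$ is independent of $\xi(1),\dots,\xi(M_j)$.

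\medskip\noindent\emph{Step 1: concentration.}
We claim that with probability at least $1-1/T$, we have $\|\xi(t)\|\le T$ for all $t\le T$ and, for all $0\le j\le k<J$,
\begin{gather}
\big\|U_j^{(0,M_k]}\big\|_\infty\le C\ell\rho_{jk},\label{ev1}\\
\Big\|\Phi_j\big(R_j^j,\ S_j^{(0,M_j]}-S_j^{(M_k,M_j]}-(1-r_j^{2M_k})P\big)\Big\|_\infty\le C\ell^2\delta_{j+1}\rho_{jk}.\label{ev2}
\end{gather}
The bound on $\xi$ fails with probability at most $2nTe^{-T^2/(n\sigma^2)}$. At any fixed point of the relevant circle, each of \eqref{ev1} and \eqref{ev2} fails with probability at most $CT^{-12}$. For \eqref{ev1}, use the sub-Gaussian tail bound and $M_k/L_j\le21\ell\rho_{jk}^2$. For \eqref{ev2}, condition on the noise after time $M_j$ and use Lemma~\ref{lem:noise} with $u=12\ell$. Take a union bound over $j,k$ and over $T^7$ equally spaced points on each circle.

To pass from these points to the whole circle, assume the bound on $\xi$. The functions in \eqref{ev1} are then $CT^3$-Lipschitz. In \eqref{ev2}, remove the outside factors $F(z)$ and $F(z)^*$, which changes norms by at most a constant factor. What remains is the Poisson integral of a function bounded by $CT^4$, evaluated at distance at least $1/(4T)$ from $\gamma_j$. It is therefore $CT^5$-Lipschitz on $\gamma_{j+1}$. The discretization error is at most $CT^{-2}$, and the claim follows.

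The rest of the proof is deterministic on this event. We have $\|U_j^{(M_j,T]}\|_\infty\le T^{-8}$. With \eqref{ev1}, this gives $\|HU_j\|_\infty\le C_1\ell$ for a suitable $C_1$, and
\begin{equation}\label{Sbounds}
\|S_j\|_\infty+\|S_j^k\|_\infty\le C\ell^2,\qquad \|S_j-S_j^k\|_\infty\le C\ell^2\rho_{jk}.
\end{equation}
Replacing the upper endpoints $M_j$ by $T$ in \eqref{ev2} changes its left side by at most $C\ell T^{-8}$. For $k=j$, the terms $S_j^j$ and $r_j^{2M_j}P$ are smaller still. For $k>j$, we have $1-r_j^{2M_k}\le M_k/L_j\le21\ell\delta_{j+1}\rho_{jk}$. Hence
\begin{equation}\label{Phibounds}
\|\Phi_j(R_j^j,S_j-P)\|_\infty\le C\ell^2\delta_{j+1},\qquad
\|\Phi_j(R_j^j,S_j-S_j^k)\|_\infty\le C\ell^2\delta_{j+1}\rho_{jk}\ \ (k>j).
\end{equation}
Let $\lambda=C\ell^2$, with $C$ large enough to absorb the constants in the three steps below. Take $C_0$ so large that $\lambda\theta\le1/(36\Gamma^2)$.

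\medskip\noindent\emph{Step 2: the early noise has little effect on the iterates.}
Put $g_{jk}=\|R_j-R_j^k\|_\infty$. We show by induction on $j$ that
\begin{equation}\label{loo}
g_{jk}\le2\lambda\delta_j^2\rho_{jk}\qquad(j\le k<J).
\end{equation}
For $j=0$ the left side is zero. For $k>j$, linearity in the second argument gives
\begin{align*}
\Phi_j(R_j,S_j)-\Phi_j(R_j^k,S_j^k)
={}&\big[\Phi_j(R_j,S_j^k)-\Phi_j(R_j^k,S_j^k)\big]\\
&+\big[\Phi_j(R_j,S_j-S_j^k)-\Phi_j(R_j^j,S_j-S_j^k)\big]\\
&+\Phi_j(R_j^j,S_j-S_j^k).
\end{align*}
Bound the two brackets by Lemma~\ref{lem:step}(b) and \eqref{Sbounds}, and the last term by \eqref{Phibounds}. Since $\Pi$ is 1-Lipschitz,
\begin{align*}
g_{j+1,k}&\le\lambda g_{jk}+\lambda\rho_{jk}g_{jj}+\lambda\delta_{j+1}\rho_{jk}\\
&\le\lambda\delta_{j+1}\rho_{jk}(4\lambda\theta+1)\le2\lambda\delta_{j+1}^2\rho_{j+1,k}.
\end{align*}
This proves \eqref{loo}.

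\medskip\noindent\emph{Step 3: convergence.}
By \eqref{Phibounds}, Lemma~\ref{lem:step}(b) and \eqref{loo},
\[
\|\Phi_j(R_j,S_j-P)\|_\infty\le\lambda\delta_{j+1}+\lambda g_{jj}\le2\lambda\theta\eps_{j+1}\le\frac{\eps_{j+1}}{18\Gamma^2}.
\]
Lemma~\ref{lem:iter}, with $\Delta_j=\Phi_j(R_j,S_j-P)$, gives $\|R_J-P\|_\infty\le C\eps$.

\medskip\noindent\emph{Step 4: the transient.}
The indicator in \eqref{clip} vanishes by the choice of $C_1$. So for $j<J$, \eqref{data} gives
\[
\|\hat S_j-S_j\|_2\le C\ell\sqrt{(1+\En)/L_j}\le C\ell\rho_{jJ}\le C\ell\,\theta^{J-j}\eps .
\]
By Lemma~\ref{lem:step}(b),
\[
\|\hat R_{j+1}-R_{j+1}\|_2\le\lambda\|\hat R_j-R_j\|_2+\lambda\theta^{J-j}\eps .
\]
Hence $\|\hat R_J-R_J\|_2\le\eps\sum_{i\ge1}(\lambda\theta)^i\le\eps$, and Lemma~\ref{lem:step}(c) gives $\Err\le C\eps$.

For the last assertion, note that $J=O(\log\log(1/\eps))$. For every $\alpha>0$, the length $T=\lceil\eps^{-4-\alpha}\rceil$ therefore satisfies \eqref{length} once $\eps$ is small. Rescaling $\eps$ removes the constant $C$.
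\end{proof}

\begin{remark}
Both proofs use $b$ only through \eqref{data}, which holds for each realization. So $b$ may be any disturbance of the observations whose energy up to time $T$ is at most $\En$, even one that depends on the noise. This covers measurement errors, and the effects of latent noise or of unmodeled nonlinearities, within that energy budget.
\end{remark}

\section{Results for a Delay Network}\label{sec:delay}

We now analyze the network \eqref{delay} exactly. Let $d\ge3$ and $0<\beta\le1/2$, and let the noise be standard Gaussian. The latent chain is $Z_1(t)=X_2(t-1)$ and $Z_i(t)=Z_{i-1}(t-1)$ for $2\le i\le d$. Its nodes $Z_{d-1}$ and $Z_d$ feed $X_2$ and $X_1$, respectively. Thus $m=d$, $A_{11}=0$, and the latent part is acyclic. Since $\|H^{-1}-I\|\le\sqrt2\,\beta$, condition \eqref{gain} holds with $\Gamma=4$.

Put $a=\beta^2$ and $v=1/(1-a)$. We compare \eqref{delay} with the \emph{direct network}
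\begin{equation}\label{direct}
X_1(t)=aX_2(t-1)+\sqrt{1+a}\;\xi_1(t),\qquad X_2(t)=\sqrt v\;\xi_2(t),
\end{equation}
again with Gaussian noise. It needs no latent processes, has $A_{11}(1,2)=a$, and also satisfies \eqref{gain} with $\Gamma=4$. For $n>2$, we add independent white coordinates to both networks.

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $\Gamma\ge4$, $\sigma\ge2$ and $0<\eps\le1/12$.

(a) If $1\le T\le m-2$, every estimator has $\Pr(\|\hat A_{11}-A_{11}\|>\eps)\ge1/2$ for some steady-state system with at most $m$ latent processes.

(b) $T^\star(\eps,\En)\ge\max\{1/(9\eps^2),\ \En/(210\eps)\}$.
\end{theorem}
\begin{proof}
Take $a=3\eps$ and $d=T+2$. In the stationary delay network, $\E X_2(s)X_2(t)$ equals $v\beta^{|s-t|/d}$ if $d$ divides $s-t$, and is zero otherwise. Hence the only nonzero covariances at lags up to $d-2$ are
\[
\E X_1(t)^2=1+av=v,\qquad \E X_2(t)^2=v,\qquad \E X_1(t)X_2(t-1)=av .
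\]
The stationary direct network has the same covariances. So $X(0),\dots,X(T)$ has the same Gaussian law in both. The two matrices $A_{11}$ are $3\eps$ apart, so the two events of success are disjoint. This proves (a).

For the first bound in (b), compare $A_{11}=0$ with $A_{11}=ae_1e_2^\top$, where $m=0$, $D=I$, the noise is Gaussian and the system starts from rest. The Kullback--Leibler divergence is at most $a^2T/2$. By Pinsker's inequality, the total variation distance is at most $a\sqrt T/2$. Success with probability $3/4$ under both laws requires a distance of at least $1/2$. Hence $T\ge1/a^2$.

For the second bound, return to the two stationary networks. By the identity in \eqref{hankel}, the delay network has
\[
\E\|b\|^2=\sum_{q\ge1}(2qd+1)a^q\le(2d+1)av^2\le14Ta,
\]
and the direct network has $\E\|b\|^2=a^2v\le14Ta$. If $T\le\En/(210\eps)$, Markov's inequality gives $\Pr(\|b\|^2>\En)\le1/5$ in both. Suppose that an estimator fails with probability at most $1/4$ for every fixed initial state of energy at most $\En$. Conditioning on the initial state, it then fails with probability at most $1/4+1/5<1/2$ in both stationary networks. This contradicts the equality of their laws.
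\end{proof}

Theorem~\ref{thm:fixed}, Markov's inequality, the bound \eqref{hankel} and Theorem~\ref{thm:lower} together give the following.

\begin{corollary}\label{cor}
Fix $n,\Gamma,\sigma,\eps$ as in Theorem~\ref{thm:lower}. Then $T^\star(\eps,\En)=\Theta(1+\En)$. Over steady-state systems with at most $m$ latent processes, the least length that gives accuracy $\eps$ with probability $3/4$ is $\Theta(m)$ as $m\to\infty$.
\end{corollary}

Starting from rest does not by itself rescue regression. The next result covers every rule, including a data-driven one, that selects a lag of order $o(\sqrt T)$.

\begin{proposition}
Start \eqref{delay} from rest and let $T=2d\to\infty$. Let $\hat a_l$ be the coefficient of $X_2(t-1)$ in the least squares regression of $X_1(t)$ on $X(t-1),\dots,X(t-l)$ over $l<t\le T$. If $l_T=o(\sqrt T)$, then $\max_{1\le l\le l_T}|\hat a_l-a/(2+a)|\to0$ in probability, although $A_{11}=0$.
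\end{proposition}
\begin{proof}
Set $\omega_2(s)=0$ for $s\le0$. For $t\le T$,
\[
X_1(t)=\omega_1(t)+\beta\omega_2(t-d-1),\qquad X_2(t)=\omega_2(t)+\beta\omega_2(t-d).
\]
At lags up to $l_T$, only the variances and $\E X_1(t)X_2(t-1)$ can be nonzero. They equal $1$ and $0$ for $t\le d$, and $1+a$ and $a$ for $t>d+1$. Let $\Sigma$ be the matrix indexed by the coordinates of $(X(t),\dots,X(t-l_T))$ that has the averaged values $1+a/2$ and $a/2$ in these positions. Its eigenvalues lie in $[1,1+a]$.

Consider the sample moment matrix of this vector over $l_T<t\le T$, normalized by $T$. The data are Gaussian with covariance of bounded norm, so each entry has variance $O(1/T)$. Its mean differs from $\Sigma$ by $O(l_T/T)$ in $O(l_T)$ entries. So it converges to $\Sigma$ in Frobenius norm, in probability.

For $l<l_T$, the moment matrix is a principal submatrix of this one, plus positive semidefinite terms from the times $l<t\le l_T$. Their total trace is $O_P(l_T^2/T)$, uniformly in $l$. All the regression coefficients therefore converge uniformly to those computed from $\Sigma$. The coefficient of $X_2(t-1)$ there is $(a/2)/(1+a/2)$.
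\end{proof}

\begin{remark}
Linearity cannot simply be dropped from Theorems~\ref{thm:fixed} and~\ref{thm:rate}. The nonlinear model of \cite{SEK} allows a latent clock $Z(t)=Z(t-1)+1$. It therefore contains $X_1(t)=u(t-1)+\omega_1(t)$, $X_2(t)=u(t)+\omega_2(t)$ for any fixed sequence $u$. Draw the entries of $u$ independently from $N(0,av)$. Then $(X(t))_{t\ge1}$ has the same law as in \eqref{direct} started from rest, with a clock adding to $X_1(1)$ a constant drawn from $N(0,a^2v)$. Both families start at zero and their graphs differ, yet even one infinite trajectory cannot distinguish them.
\end{remark}

\section{Conclusion}\label{sec:end}
We showed that in linear systems with noise-free latent processes and bounded gains, the cost of learning the observed 1-step graph is governed by the energy of the initial transient. From rest, a trajectory of length polynomial in $1/\eps$ suffices for every latent network. In steady state, the length must grow linearly with the number of latent processes. It remains open where the optimal dependence on accuracy lies between $\eps^{-2}$ and $\eps^{-4-o(1)}$. We have also treated the integrals and factorizations in \eqref{alg} as exact, and have not studied a numerical implementation.

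\end{document}
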